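# Best Possible Rates for a Nonmonotone Algorithm of Moving Asymptotes on Sign-Consistent Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how fast the nonmonotone algorithm of moving asymptotes of Hu and Wang (2013) can converge when its asymptotes, step lengths and relaxation factors are chosen as well as its acceptance rule permits. The objectives are convex and smooth in the maximum norm, with minimum value zero. They are also sign-consistent: each partial derivative has the sign of the error in its coordinate, as for separable convex functions with a unique minimizer. Let $\rho$ be the Armijo constant and $\Lambda$ the bound on the product of the relaxation factors. For $\rho>0$ and large $N$, the best error after $N$ iterations, in the worst case over all dimensions, has order $\rho/((1+\ln\Lambda)N)$. The constants depend only on the memory parameters. For fixed $\Lambda$ and memory parameters, the order is $1/N^2+\rho/N$ for all $N$ and $0\le\rho\le1/2$. In particular, given a bound on the initial distance, monotone sign descent attains the rate $1/N^2$ on this class without momentum. We also show that the published algorithm, in exact arithmetic, needs $\Omega(n^2)$ iterations on the $n$-variable Oren function after one coordinate of the usual starting point is changed.

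**Key words:** Moving asymptotes, nonmonotone line search, sign descent, lower bound, acceleration

## INTRODUCTION

This study concerns line search methods for the problem:

$$\min_{x\in\mathbb R^n}f(x)\tag{1}$$

We write $f_k=f(x^k)$ and $g^k=\nabla f(x^k)$. A norm without a subscript is Euclidean.

In 2013, Hu and Wang combined a form of the method of moving asymptotes (Svanberg, 1987) with a relaxed line search. Their iteration is $x^{k+1}=x^k+\alpha^ks^k$. After simplification, their subproblem for the component $s_i^k$ reads:

$$\min\ g_i^ks+\frac{\theta_is^2}{a_i^k\mp s}\qquad\text{s.t.}\quad|s|\le\min\{c_1,c_2a_i^k\}\tag{2}$$

The upper sign applies when $g_i^k\ge0$, and:

$$a_i^k\ge\tau\|g^k\|+\eta_i,\qquad\theta_i=\frac{\mu(1-c_2)}{c_1^2(\tau\|g^k\|+\eta_i)}\tag{3}$$

Here $c_1,\tau,\eta_i>0$, $0<c_2<1$ and $\mu>1$. For $f\ge0$, a step is accepted when:

$$f_{k+1}\le\mu_k\sum_{r=0}^{m(k)}\lambda_{kr}f_{k-r}-d_k,\qquad d_k=-\rho\alpha^k(g^k)^Ts^k\tag{4}$$

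where $m(k)=\min\{k,M-1\}$, $0<\beta\le1/M$ and:

$$\lambda_{kr}\ge\beta,\qquad\sum_r\lambda_{kr}=1,\qquad\mu_k\ge1,\qquad\prod_k\mu_k\le\Lambda\tag{5}$$

In their notation $\Lambda=\lambda^\gamma$. They take $0<\rho<1/2$, and we allow the endpoints as well. Nonmonotone searches go back to Grippo *et al*. (1986), and the weighted average was used by Yu and Pu (2008). The factors $\mu_k$ allow the function values to rise above $f_0$.

Hu and Wang find $\alpha^k$ by backtracking and give a global convergence theorem without a rate. They report between 12 and 27 iterations on the Oren function for $10\le n\le10000$. This raises two questions: what rate can be added to their theorem, and how much speed can the relaxation buy?

We call any sequence that satisfies Eq. 2-5 with $\alpha^k\ge0$ a *run*. Its asymptotes, weights, factors and step lengths may be chosen with full knowledge of $f$. Let $\mathcal F(L,R)$ consist of the pairs $(f,x^0)$, in any dimension, with the following properties:

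- $f$ is convex and differentiable, $\min f=f(x^*)=0$ and $\|x^0-x^*\|_\infty\le R$.
- $\|\nabla f(x)-\nabla f(y)\|_1\le L\|x-y\|_\infty$ on the cube $x^*+[-R,R]^n$.
- $f$ is *sign-consistent*: $\operatorname{sgn}\partial_if(x)=\operatorname{sgn}(x_i-x_i^*)$ for all $x$ and $i$.

The Oren function is sign-consistent. The normalization $\min f=0$ matters because Eq. 4 changes when a constant is added to $f$. Both test functions of Hu and Wang satisfy it. Define:

$$\mathcal E_N=\sup_{L,R>0}\ \sup_{(f,x^0)\in\mathcal F(L,R)}\ \inf_{\text{runs}}\ \min_{k\le N}\frac{f_k}{LR^2}\tag{6}$$

We prove that there are absolute constants $c,C>0$ such that, for all $N\ge1$:

$$\frac c\Lambda\left(\frac1{N^2}+\frac{\beta\rho}N\right)\le\mathcal E_N\le\frac{32}{N^2}+\frac{6\rho}N\tag{7}$$

and, for $\rho>0$ and $N\ge3M^2\Lambda^2/(\beta\rho)$:

$$\frac{c\beta\rho}{(1+\ln\Lambda)N}\le\mathcal E_N\le\frac{CM\rho}{(1+\ln\Lambda)N}\tag{8}$$

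Thus relaxation does speed the method up, but in the long run only by a factor logarithmic in $\Lambda$. Without the acceptance rule, the directions of Eq. 2 can bisect all coordinates at once and give $f_N\le4^{-N}LR^2/2$. The lower bounds therefore measure the cost of the rule itself.

The closest earlier results are the following. In 2014, Kelner *et al*. analyzed steepest descent in the maximum norm, which moves along $-\operatorname{sgn}g^k$, and obtained an $O(1/N)$ convex rate (see also Balles *et al*., 2020). In 2015, Guzmán and Nemirovski proved an oracle lower bound of order $L/(N\ln n)$ for general smooth convex functions on the unit cube, with $N\le n$. Some structural assumption is therefore needed for a dimension-free $1/N^2$ rate. Their bound says nothing about our class, on which bisection succeeds.

Cartis *et al*. (2015) and Grapiglia and Sachs (2021) gave upper complexity bounds for nonmonotone searches, in which relaxation appears as a cost. Altschuler and Parrilo (2023) accelerated Euclidean gradient descent by long steps that may increase $f$. Ma and Chen (2026) proved a lower bound for step schedules fixed in advance, using a function built from the schedule. In our lower bounds the function is fixed before the steps are chosen. Searches that seek equality in the Armijo test, as ours does, were studied for gradient descent by Galli *et al*. (2026).

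Section 2 treats the direction and the rule and presents an algorithm. Section 3 proves the upper bounds. Section 4 proves the lower bounds and examines the Oren function.

## SATURATED ALGORITHM OF MOVING ASYMPTOTES

**Saturation of the search direction:** We say that component $i$ is *saturated* if $s_i^k=-c_1\operatorname{sgn}g_i^k$.

**Lemma 1:** The solution of Eq. 2 satisfies $|s_i^k|\le c_1$ and $\operatorname{sgn}s_i^k=-\operatorname{sgn}g_i^k$. Component $i$ is saturated for all sufficiently large $a_i^k$. It is saturated for every $a_i^k$ allowed by Eq. 3 if:

$$\|g^k\|\ge\frac{c_1}{c_2\tau},\qquad|g_i^k|\,\|g^k\|^2\ge\frac{2\mu(1-c_2)}{c_1\tau^2}\tag{9}$$

**Proof:** Omit the indices. If $g=0$, the solution is $s=0$. Otherwise the objective is positive on the uphill side. At distance $u$ on the downhill side it equals $-|g|u+\theta u^2/(a+u)$, whose derivative is at most $-|g|+2\theta u/a$. Hence the solution lies downhill, and it is saturated when $c_2a\ge c_1$ and $a|g|\ge2c_1\theta$. These two conditions hold for large $a$. They also follow from Eq. 3 and 9. ∎

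**Total decrease under the combination rule:** The induction in the next proof is that of Yu and Pu (2008) and of Hu and Wang (2013, Theorem 1). Restarting it yields the logarithmic estimate behind Eq. 8.

**Lemma 2:** Consider a run with $f_0,\dots,f_K>0$. Put $F_k=\max\{f_j:k-m(k)\le j\le k+1\}$. Then:

$$f_K+\beta\sum_{k<K}d_k\le\Lambda f_0\tag{10}$$

$$\sum_{k<K}\ln\left(1+\frac{\beta d_k}{F_k}\right)\le\ln\frac{\Lambda f_0}{f_K}\tag{11}$$

**Proof:** Fix $j$ and $B\ge\max_{0\le r\le m(j)}f_{j-r}$. Define $V_j=B$ and $V_{k+1}=\mu_kV_k-\beta d_k$. We claim that $f_k\le V_k$ for $j\le k\le K$.

Put $\pi_k=\prod_{j\le i<k}\mu_i$, with empty products equal to 1, and $u_k=f_k/\pi_k$. Put $e_k=d_k/\pi_{k+1}\ge0$ for $k\ge j$ and $e_k=0$ for $k<j$. By Eq. 4, $u_{k+1}\le\sum_r\lambda_{kr}u_{k-r}-e_k$ for $k\ge j$. We show by induction that:

$$u_k\le B-\beta\sum_{i\le k-2}e_i-e_{k-1}$$

This holds for $j-m(j)\le k\le j$. Insert the known bounds into $\sum_r\lambda_{kr}u_{k-r}$. For $i\le k-m(k)-2$, the term $e_i$ is subtracted with coefficient $\beta$. For $k-m(k)-1\le i\le k-1$, it is subtracted with coefficient at least $\lambda_{k,k-1-i}\ge\beta$. This gives the bound for $k+1$. Hence $f_k\le\pi_k(B-\beta\sum_{i<k}e_i)=V_k$, as claimed.

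Taking $j=0$ and $B=f_0$ gives Eq. 10. Next define:

$$W_0=f_0,\qquad W_{k+1}=\min\{\mu_kW_k-\beta d_k,\ F_k\}$$

Apply the claim from the last index $j\le k$ with $W_j=F_{j-1}$, or from $j=0$ if there is none. It gives $W_k\ge f_k$. Moreover:

$$\mu_kW_k\ge W_{k+1}+\beta d_k\ge W_{k+1}(1+\beta d_k/F_k)$$

Multiplying these inequalities proves Eq. 11. ∎

**Bisection controlled by the line search:** The following algorithm attempts a bisection step and otherwise takes the longest acceptable step. It uses $R$ but not $L$.

**Algorithm 1:**

**Step 1:** Choose factors $\omega_k\ge1$. Set $R_0=R$ and $k=0$

**Step 2:** If $g^k=0$, remain at $x^k$. Otherwise put $G_k=\|g^k\|_1$ and $\ell_k=\omega_kf_k$

**Step 3:** Let $t_k$ be the largest $t\in[0,R_k/2]$ with $f(x^k-t\operatorname{sgn}g^k)\le\ell_k-\rho tG_k$

**Step 4:** Set $x^{k+1}=x^k-t_k\operatorname{sgn}g^k$ and $R_{k+1}=R_k-t_k$. Increase $k$ and return to Step 2

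Algorithm 1 produces a run, for any admissible weights, whenever $\prod_k\omega_k\le\Lambda^{1/M}$. To see this, saturate all components by Lemma 1 and take $\alpha^k=t_k/c_1$, so that $d_k=\rho t_kG_k$. Put $\mu_k=\prod_{r=0}^{m(k)}\omega_{k-r}$. Since $f_{i+1}\le\omega_if_i$ for every $i$, we have $\ell_k\le\mu_kf_{k-r}$ for $0\le r\le m(k)$. This gives Eq. 4, and $\prod_k\mu_k\le\Lambda$.

## RATE OF CONVERGENCE

In this section Algorithm 1 is applied to $(f,x^0)\in\mathcal F(L,R)$. We translate so that $x^*=0$. We also assume that the iterates under discussion have $f_k>0$, since otherwise the theorems are trivial. Sign-consistency and $t_k\le R_k/2$ give, by induction:

$$\|x^k\|_\infty\le R_k,\qquad f_k\le LR_k^2/2\tag{12}$$

Call step $k$ *full* if $t_k=R_k/2$ and *tight* otherwise. A tight step has $t_k>0$ and $f_{k+1}=\ell_k-d_k$.

For $t\ge0$, let $[x]_t$ have components $\operatorname{sgn}(x_i)\max\{|x_i|-t,0\}$. Define:

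$$P_k(t)=\ell_k-f([x^k]_t),\qquad H_k=P_k(2t_k)$$

**Lemma 3:** The function $P_k$ is concave and nondecreasing. It satisfies $P_k(0)\ge0$, $P_k(R_k)=\ell_k$ and $P_k(t)>0$ for $t>0$. If step $k$ is tight, then:

$$H_k\le2Lt_k^2,\qquad d_k\le\rho t_k\sqrt{2LH_k}\tag{13}$$

If also $\omega_{k+1}=1$, then:

$$P_{k+1}(t)=P_k(t+t_k)-d_k\qquad(t\ge t_k)\tag{14}$$

**Proof:** By sign-consistency, $f$ does not increase when a coordinate is multiplied by a number in $[0,1]$. Each function $\max\{|x_i|-t,0\}$ is convex and nonincreasing in $t$. Together with the convexity of $f$, this shows that $f([x]_t)$ is convex and nonincreasing in $t$. The value $P_k(R_k)$ follows from Eq. 12, and positivity then follows from concavity. The same two properties of $f$ give:

$$f_k-tG_k\le f([x^k]_t)\le f(x^k-t\operatorname{sgn}g^k)$$

For $t\le R_k$, the last expression is at most $f_k-tG_k+Lt^2/2$.

For a tight step, this bound and $\rho\le1/2$ imply:

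$$\ell_k-f_k+t_kG_k/2\le Lt_k^2/2$$

Consequently $H_k\le\ell_k-f_k+2t_kG_k\le2Lt_k^2$. Also $G_k/L\le t_k$, so $H_k\ge P_k(G_k/L)\ge G_k^2/(2L)$. This proves Eq. 13.

Finally, a coordinate that crosses zero in step $k$ ends within $t_k$ of zero. Hence $[x^{k+1}]_t=[x^k]_{t+t_k}$ for $t\ge t_k$, which proves Eq. 14. ∎

The next lemma is the main step. Mechanical interpretations of acceleration are familiar for momentum methods (Su *et al*., 2016). Here there is no velocity variable: the coordinates that oscillate about zero store the energy released by the others. Our potential is essentially the travel time of a particle whose speed at position $t$ is $\sqrt{P_k(t)}$, and the Armijo term acts as friction.

**Lemma 4:** Let steps $j,\dots,j+m-1$ be tight, with $m\ge1$ and $\omega_k=1$ for $j<k<j+m$. Let $D,E>0$ and $D_k=D-\sum_{j\le i<k}t_i$. Suppose that $2t_k\le D_k$ and $P_k(D_k)\ge E$ at each of these steps. Then:

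$$m+1\le2D\sqrt{\frac{2L}E}+\frac{2\rho LD^2}E\tag{15}$$

**Proof:** Define:

$$T_k=\frac{2t_k}{\sqrt{H_k}}+\int_{2t_k}^{D_k}\frac{dt}{\sqrt{P_k(t)}}$$

Concavity gives $P_k(t)\ge Et/D_k$ on $[0,D_k]$. With Eq. 13 we obtain:

$$T_j\le\int_0^D\frac{dt}{\sqrt{P_j(t)}}\le\frac{2D}{\sqrt E},\qquad T_{j+m-1}\ge\frac2{\sqrt{2L}}\tag{16}$$

Fix $k$ with $j\le k<j+m-1$. Write $P=P_{k+1}$, $a=t_k$, $b=2t_{k+1}$ and $h=P(a)=H_k-d_k>0$. By Eq. 14:

$$T_k=\frac{2a}{\sqrt{h+d_k}}+\int_a^{D_{k+1}}\frac{dt}{\sqrt{P(t)+d_k}}$$

Let $\widetilde T$ be the right-hand side with $d_k$ replaced by zero and $h$ unchanged.

We first compare $\widetilde T$ with $T_{k+1}$. Their difference is:

$$\widetilde T-T_{k+1}=\frac{2a}{\sqrt h}+\int_a^b\frac{dt}{\sqrt{P(t)}}-\frac b{\sqrt{P(b)}}$$

If $a\le b$, the integral is at least $(b-a)/\sqrt{P(b)}$, so the difference is at least $a/\sqrt h$. If $b<a$, concavity gives $P(t)\ge ht/a$ on $[0,a]$. The difference is then at least $2\sqrt{ab/h}-b/\sqrt{P(b)}\ge b/\sqrt{P(b)}$. In both cases Eq. 13 yields:

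$$\widetilde T-T_{k+1}\ge1/\sqrt{2L}\tag{17}$$

We next compare $\widetilde T$ with $T_k$. The function $\psi(p)=p^{-1/2}-(p+d_k)^{-1/2}$ is nonnegative and nonincreasing. Put $v=E/D_{k+1}$. Then $a\le h/v$ and $P(t)\ge\max\{h,vt\}$ on $[a,D_{k+1}]$. Therefore:

$$\widetilde T-T_k\le\frac1v\left(2h\psi(h)+\int_h^\infty\psi(p)\,dp\right)=\frac{2d_k}{v\sqrt{H_k}}\le\frac{\rho\sqrt{2L}}E\left(D_k^2-D_{k+1}^2\right)\tag{18}$$

The last inequality uses Eq. 13 and $2t_kD_{k+1}\le D_k^2-D_{k+1}^2$. Subtract Eq. 18 from Eq. 17 and sum over $k$:

$$T_j-T_{j+m-1}\ge\frac{m-1}{\sqrt{2L}}-\frac{\rho\sqrt{2L}\,D^2}E$$

Together with Eq. 16, this proves Eq. 15. ∎

**Theorem 1:** Let $(f,x^0)\in\mathcal F(L,R)$ and $0\le\rho\le1/2$. Algorithm 1 with all $\omega_k=1$ is monotone and satisfies:

$$f_N\le LR^2\left(\frac{32}{N^2}+\frac{6\rho}N\right)\qquad(N\ge1)$$

**Proof:** Put $\varepsilon=f_N$. Divide the first $N$ steps into groups by ending a group after each full step. Group $i=0,1,\dots$ starts at an index $j$ with $R_j\le2^{-i}R$.

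Apply Lemma 4 to its tight steps, with $D=R_j$ and $E=\varepsilon$. The hypotheses hold because $D_k=R_k$ and $P_k(R_k)=f_k\ge\varepsilon$. So the size of the group is at most the right-hand side of Eq. 15. This is also true for a group with no tight step, since $\varepsilon\le LD^2/2$. Summing over the groups gives:

$$N\le4R\sqrt{\frac{2L}\varepsilon}+\frac{8\rho LR^2}{3\varepsilon}$$

Multiply by $\varepsilon/N$ and use $4R\sqrt{2L\varepsilon}/N\le\varepsilon/2+16LR^2/N^2$. ∎

The equation in Step 3 need not be solved exactly. Suppose that $\rho<\rho'\le1/2$ and that each step which is not full has $t_k>0$ and $\rho t_kG_k\le\ell_k-f_{k+1}\le\rho't_kG_k$. The same proof, with $d_k=\ell_k-f_{k+1}$, gives Theorem 1 with $\rho'$ in place of $\rho$.

We now spend the relaxation in small pulses, about $1/\rho$ steps apart.

**Theorem 2:** Let $(f,x^0)\in\mathcal F(L,R)$, $0<\rho\le1/2$, $\Gamma>0$ and $N\ge3(1+\Gamma)/\rho$. Put $K=\lceil1/\rho\rceil$ and $J=\lfloor N/(2K)\rfloor$. Take $\omega_k=e^{\Gamma/J}$ for $k=0,K,\dots,(J-1)K$ and $\omega_k=1$ otherwise. Then $\prod_k\omega_k=e^\Gamma$, and Algorithm 1 satisfies:

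$$\min_{k\le N}f_k\le\frac{4800\,\rho LR^2}{\Gamma N}$$

**Proof:** Since $K\le3/(2\rho)$, we have $J\ge1$ and $J\ge\rho N/6$. Put $\varepsilon=\min_{k\le N}f_k$ and $\delta=\varepsilon\Gamma/J$. Divide the first $JK$ steps into $J$ blocks of $K$ steps.

Consider a block whose steps are all tight. Let $j$ be its first index and $S$ the sum of its step lengths. We claim that $y=\rho S\sqrt{2L/\delta}$ is at least $1/10$. We may assume $y\le1/2$.

Take $D=2S$, so that $D_k\ge2t_k$, and put $E_k=P_k(D_k)\ge H_k$. The pulse gives $E_j\ge P_j(0)\ge\delta$. Within the block, Eq. 14 gives $E_{k+1}=E_k-d_k$. Hence, by Eq. 13:

$$\sqrt{E_{k+1}}\ge\sqrt{E_k}-d_k/\sqrt{E_k}\ge\sqrt{E_k}-\rho\sqrt{2L}\,t_k$$

It follows that $E_k\ge(1-y)^2\delta\ge\delta/4$ throughout the block. Lemma 4 with $E=\delta/4$ yields $1\le\rho K\le8y+16y^2$, which proves the claim.

Suppose that at least $J/2$ blocks contain only tight steps. All step lengths sum to at most $R$, so:

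$$\frac J{20\rho}\sqrt{\frac{\varepsilon\Gamma}{2LJ}}\le R$$

This gives $\varepsilon\le800\rho^2LR^2/(J\Gamma)\le4800\rho LR^2/(\Gamma N)$.

Otherwise at least $J/2$ full steps occur, and $R_{JK}^2\le2^{-J}R^2$. Apply Theorem 1 to the remaining steps, of which there are at least $N/2$:

$$\varepsilon\le2^{-J}LR^2\left(\frac{128}{N^2}+\frac{12\rho}N\right)\le2^{-J}\,\frac{55\rho LR^2}N$$

Since $2^{-J}\le1/J\le2/\Gamma$, the theorem follows. ∎

## LOWER BOUNDS ON TEST FUNCTIONS

**Function 1:** Sphere function, $f(x)=A\|x\|^2$ with $A>0$.

When no coordinate is zero, the sign step that preserves this function replaces each $|x_i|$ by $|2\bar x-|x_i||$, where $\bar x$ is the mean of the $|x_i|$. Up to signs, this is the inversion about the mean in the search algorithm of Grover (1996), which suggests a count of order $\sqrt n$. The next theorem shows that, for fixed $\Lambda$, at least this order is needed, and that a fixed $\rho>0$ raises it to $n$.

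**Theorem 3:** Let $N\ge1$ and $0\le\rho\le1/2$. Suppose that one of the following holds, with $1/0=\infty$ in the first:

$$n\ge64\Lambda N\min\left\{N,\frac1{\beta\rho}\right\}\tag{19}$$

$$\rho>0\quad\text{and}\quad n\ge10^5\max\left\{\frac{(1+\ln\Lambda)N}{\beta\rho},\ \left(\frac{M\Lambda}{\beta\rho}\right)^2\right\}\tag{20}$$

Then there is $x^0\in\mathbb R^n$ with $\|x^0\|_\infty=1$ such that, for all sufficiently large $A$, every run on Function 1 satisfies $f_k\ge A/4\ge f_0/8$ for $k\le N$.

**Proof:** Put $\nu=n^{-1/2}$ and $x_1^0=1$. Choose $x_2^0,\dots,x_n^0\in(0,\nu)$ linearly independent over $\mathbb Q$. Then $f_0\le2A$. For a run, put $t_k=c_1\alpha^k$ and $S_K=\sum_{k<K}t_k$. By Lemma 1, each coordinate moves in the direction of zero by at most $t_k$. It therefore suffices to prove $S_N\le1/2$.

*Most components remain saturated.* We claim that some $\delta\in(0,\nu]$ has the following property. For every $t\in\mathbb R^N$, at most $N$ indices $i\ge2$ admit a vector $e\in\{-1,0,1\}^N$ with $|x_i^0-e^Tt|<\delta$.

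Indeed, any $N+1$ vectors $e^{(i)}$ of this form satisfy a nontrivial integer relation $\sum_ip_ie^{(i)}=0$. The corresponding $N+1$ inequalities would give $0<|\sum_ip_ix_i^0|<\delta\sum_i|p_i|$. There are only finitely many choices of indices and vectors, so a small $\delta$ excludes them all.

Take $A$ so large that $|x_i^k|\ge\delta$ implies Eq. 9. Given a run, let $I$ be the set of indices $i\ge2$ that admit no such $e$ for $t=(t_0,\dots,t_{N-1})$. Then $|I|\ge n-1-N\ge n/2$. For $i\in I$, induction shows that every $x_i^k$ has the form $x_i^0-e^Tt$ and that component $i$ is saturated. Thus:

$$|x_i^{k+1}|=\big||x_i^k|-t_k\big|\qquad(i\in I,\ k<N)\tag{21}$$

*Bounds on the steps.* Let $z_k$ be the mean of $|x_i^k|$ over $I$, and put $\zeta=2\sqrt{\Lambda/n}$. By Eq. 10, the mean of $(x_i^k)^2$ over $I$ is at most $\zeta^2$. Hence:

$$z_k\le\zeta,\qquad t_k\le z_k+z_{k+1}\le2\zeta,\qquad d_k\ge\rho An\,t_kz_k\tag{22}$$

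Square Eq. 21, average over $I$ and sum over $k$. For $\rho>0$, Eq. 10 and 22 give:

$$\sum_{k<N}t_k^2\le\zeta^2+2\sum_{k<N}t_kz_k\le\frac{6\Lambda}{\beta\rho n}\tag{23}$$

Therefore $S_N^2\le16\Lambda N\min\{N,1/(\beta\rho)\}/n$. This proves the theorem under Eq. 19.

Now assume Eq. 20. We prove $S_K\le1/4$ by induction on $K\le N$. If $S_{K-1}\le1/4$, then $S_K\le1/4+2\zeta\le1/2$. So $1/2\le x_1^k\le1$ for $k\le K$, and $f_K\ge f_0/8$. From here on, all steps have indices below $K$.

*Reduction to steps with a large Armijo term.* Let $\mathcal J=\{k:t_k\le4z_k\}$. For $k\notin\mathcal J$, Eq. 22 gives $z_{k+1}-z_k\ge t_k/2$. For every $k$ we have $z_{k+1}-z_k\ge-t_k$. Summing gives the first of the following inequalities, and Eq. 22 gives the second:

$$S_K\le2\zeta+3\sum_{k\in\mathcal J}t_k,\qquad d_k\ge\frac{\rho An\,t_k^2}4\quad(k\in\mathcal J)\tag{24}$$

*Steps taken near high function values.* Put $Y_k=\max\{0,\max_{i\ge2}|x_i^k|-\nu\}$, so that $Y_0=0$. Call step $k$ *quiet* if $Y_j=0$ for $k-m(k)\le j\le k+1$. Call it *long* if $t_k>\nu$ and *short* otherwise. By Eq. 23, the long steps have total length $U\le6\Lambda/(\beta\rho\sqrt n)$.

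An unsaturated component has $|x_i^k|<\nu$. So every $i\ge2$ satisfies $|x_i^{k+1}|\le\max\{|x_i^k|-t_k,t_k,\nu\}$. A long step raises $Y$ by at most $t_k$, and a short step gives $Y_{k+1}\le\max\{0,Y_k-t_k\}$. Hence the short steps with $Y_{k+1}>0$ have total length at most $U$.

Since $Y$ can leave zero only at a long step, it returns to zero at most $U/\nu$ times. Each remaining step that is not quiet is short and is one of the $M$ steps beginning with such a return. These steps have total length at most $MU$. Altogether:

$$\sum_{k\text{ not quiet}}t_k\le(M+2)U\le\frac{18M\Lambda}{\beta\rho\sqrt n}\tag{25}$$

*Quiet steps.* A quiet step has $F_k\le2A$ and $t_k\le z_k+z_{k+1}\le2\nu$. If it belongs to $\mathcal J$, then $\beta d_k/F_k\ge\beta\rho nt_k^2/8$, and the latter number is at most $1/4$. Using $\ln(1+y)\ge y/2$ on $[0,1]$ in Eq. 11, we obtain:

$$\sum_{k\in\mathcal J,\ k\text{ quiet}}t_k^2\le\frac{16\ln(8\Lambda)}{\beta\rho n}\le\frac{48(1+\ln\Lambda)}{\beta\rho n}\tag{26}$$

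Equations 20 and 24-26 and the Cauchy-Schwarz inequality now give:

$$S_K\le4\sqrt{\frac\Lambda n}+\frac{54M\Lambda}{\beta\rho\sqrt n}+21\sqrt{\frac{(1+\ln\Lambda)N}{\beta\rho n}}\le\frac{77}{\sqrt{10^5}}<\frac14$$

This completes the induction. ∎

The scale $A$ depends on $N$ and $x^0$. It serves only to force saturation for every choice of asymptotes. For sign descent, Theorem 3 holds with any $A>0$.

**Corollary 1:** Eq. 7 holds for all $N\ge1$ and $0\le\rho\le1/2$. Eq. 8 holds if, in addition, $\rho>0$ and $N\ge3M^2\Lambda^2/(\beta\rho)$. Both remain true when Eq. 6 is restricted to separable functions.

**Proof:** The instance of Theorem 3 is separable and lies in $\mathcal F(2An,1)$. Hence $\mathcal E_N\ge1/(8n)$. Taking the least $n$ allowed by Eq. 19 gives the lower bound in Eq. 7. In the range of Eq. 8, the first term of the maximum in Eq. 20 is the larger one, which gives the other lower bound.

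The upper bound in Eq. 7 is Theorem 1. In the range of Eq. 8 it is at most $17\rho/N$, which suffices when $\ln\Lambda\le1$. When $\ln\Lambda>1$, apply Theorem 2 with $\Gamma=(\ln\Lambda)/M$. ∎

**Function 2:** Oren function, $f(x)=q(x)^2$ with $q(x)=\sum_{i=1}^nix_i^2$.

The experiments of Hu and Wang start from $(1,\dots,1)^T$, where a saturated direction points exactly at the minimizer. They use $c_1=2$, $c_2=0.5$, $\tau=300$, $\mu=40$ and $\rho=0.003$, and they accept the first of $\alpha=1,0.4,0.4^2,\dots$ that satisfies Eq. 4. The next result concerns this algorithm, and no rescaling of $f$ is needed.

**Theorem 4:** Let $n\ge2$ and $b=5^{-p}$, where $p\ge0$ is an integer with $b^2n\ge1$. Apply the algorithm just described, in exact arithmetic, to Function 2 from $x^0=b(n,1,\dots,1)^T$. For all asymptotes, weights and factors satisfying Eq. 3 and 5, every iterate with

$$k\le\frac{\beta\rho n^2}{72\Lambda}$$

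has $x_1^k\ge bn/2$. In particular, $f_k\ge f_0/64$ and $\|g^k\|_\infty\ge1$.

**Proof:** Put $X=bn\ge\sqrt n$, $W=n(n+1)/2$, $q_k=q(x^k)$ and $t_k=2\alpha^k$. Then $q_0\le2X^2$. Let $K$ be the first index with $x_1^K<X/2$; if there is none, the bound on $x_1^k$ holds. Let $J$ be the largest integer with $5^J\le400n^2/b^2$.

We show by induction that, for $k<K$, the coordinates $x_2^k,\dots,x_n^k$ have a common value $z$ for which $5^Jz$ is an odd integer. This holds for $k=0$ because $p\le J$. If it holds at $k$, then $|z|\ge b^2/(400n^2)$. Since $q_k\ge X^2/4$, we have $g_1^k\ge X^3/2\ge1$ and, for $i\ge2$:

$$|g_i^k|\,\|g^k\|^2\ge\frac{X^8|z|}2\ge\frac{b^{10}n^6}{800}\ge\frac n{800}$$

The thresholds in Eq. 9 are $1/75$ and $1/4500$, so all components are saturated.

Along the search line, $q$ equals $Q(t)=q_k-2tB_k+Wt^2$, where $B_k=\sum_ii|x_i^k|$. Its minimizer is $t^*=B_k/W\ge b/(2n)$. The acceptance test compares $Q(t)^2+4\rho tq_kB_k$ with a fixed number. On $[0,t^*/2]$ we have $Q\ge q_k/4$ and $Q'\le-B_k$, so the tested quantity is decreasing there because $\rho<1/8$. Once a trial in this interval is rejected, all later trials are rejected too.

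An accepted step $t_k=2(2/5)^j$ therefore has $j=0$ or $t_k>t^*/5\ge b/(10n)$. In either case $5^j\le(5/2)^{2j}\le400n^2/b^2$. Thus $5^Jt_k$ is an even integer, and the induction is complete.

For $k<K$ we now have $d_k=4\rho t_kq_kB_k\ge\rho X^2t_kB_k$. Sum the identities $q_{k+1}=q_k-2t_kB_k+Wt_k^2$ and use Eq. 10 with $f_0\le4X^4$:

$$W\sum_{k<K}t_k^2\le q_K+2\sum_{k<K}t_kB_k\le2\sqrt\Lambda X^2+\frac{8\Lambda X^2}{\beta\rho}\le\frac{9\Lambda X^2}{\beta\rho}$$

On the other hand, $\sum_{k<K}t_k>X/2$. The Cauchy-Schwarz inequality gives $K>\beta\rho W/(36\Lambda)\ge\beta\rho n^2/(72\Lambda)$. Finally, $x_1^k\ge X/2$ implies $f_k\ge X^4/16\ge f_0/64$ and $g_1^k\ge1$. ∎

For $p=0$, only the first coordinate of the usual starting point is changed. For $n=25^p$, we have $\|x^0\|^2<n+1$, so the start is essentially as close to the minimizer as the usual one. The constant in Theorem 4 is small, and the content of the theorem is the quadratic growth in $n$.

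## CONCLUSION

On smooth sign-consistent convex functions with minimum zero, the Armijo term decides the best dimension-free rate of the method of Hu and Wang. For fixed $\Lambda$, $M$ and $\beta$, this rate has order $1/N^2$ when $\rho=0$ and order $1/N$ for any fixed $\rho>0$. In the second case, the relaxation improves the asymptotic constant by a factor of order $1+\gamma\ln\lambda$ and no more. The nearly constant iteration counts reported for the Oren function do not extend to all starting points.

Our bounds count iterations, and the upper bounds use a known radius $R$ and a more accurate search than backtracking. Two gaps remain. The two sides of Eq. 8 differ by a factor of order $M/\beta$, so the exact value of memory is undetermined. When $\rho=0$, or when $N$ is below the range of Eq. 8, we do not know whether the factor $1/\Lambda$ in Eq. 7 can be attained.
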